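# A gapped criterion for the Bernoulli property, and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which errors $c_n$ and gaps $\tau_n$ in the upper-decoupling condition on a finite-alphabet shift force the Bernoulli property. For nondecreasing $(c_n)$, all totally ergodic measures satisfying the condition for large $n$ are Bernoulli if and only if
$$\sup_n c_n<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\tau_n}{n}<\infty .$$
Sufficiency comes from a criterion that only asks for bounded mutual information across a linear gap, along a subsequence of block lengths. Necessity comes from two families of K-processes that are not Bernoulli: one with no gaps and arbitrarily slowly diverging errors, and one with no errors and arbitrary superlinear gaps.

## 1 Introduction

Let $\mathcal A$ be a finite alphabet and let $\mathbb Q$ be a probability measure on $\mathcal A^{\mathbb N}$ that is invariant under the shift $T$. We write $\mathbb Q_n$ for its marginal on $\mathcal A^n$ and $(X_t)_{t\in\mathbb Z}$ for the associated two-sided stationary process. We call $\mathbb Q$ *Bernoulli* if this process is isomorphic to an i.i.d. one, and *totally ergodic* if it is ergodic for every power of $T$. Given $c\ge0$ and an integer $\tau\ge0$, we consider the following property.

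> The measure $\mathbb Q$ is *$(c,\tau)$-upper decoupled at length $n$* if
> $$\mathbb Q\{x: x_1^n=a,\ x_{n+\tau+1}^{n+\tau+m}=b\}\le e^{c}\,\mathbb Q_n(a)\,\mathbb Q_m(b)$$
> for all $a\in\mathcal A^n$, $m\in\mathbb N$ and $b\in\mathcal A^m$.

The property gets weaker as $c$ or $\tau$ increases. Conditions of this type come from the work of Ch.-É. Pfister [Pf] and of N. Cuneo, V. Jakšić, C.-A. Pillet and A. Shirikyan [CJPS] on large deviations. Using a gapped version of Kingman's theorem, R. Raquépas [Ra] showed that specific relative entropies with respect to $\mathbb Q$ exist if the property holds at every length $n$ with an error $c_n=o(n)$ and a gap $\tau_n=o(n)$.

In that theorem, errors and gaps are subject to the same restriction. We ask what each of them costs at the level of the dynamics: *for which $(c_n)$ and $(\tau_n)$ does upper decoupling force $\mathbb Q$ to be Bernoulli?* The two turn out to have different thresholds, and neither is the sublinear one. Theorems 3.1, 4.2 and 4.3 give the following answer.

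**Corollary.** *Let $(c_n)_{n\in\mathbb N}$ be a nondecreasing sequence of nonnegative numbers and let $(\tau_n)_{n\in\mathbb N}$ be any sequence of nonnegative integers. The following are equivalent.*

1. *Every totally ergodic measure, on any finite alphabet, that is $(c_n,\tau_n)$-upper decoupled at all large lengths $n$ is Bernoulli.*
2. *We have $\sup_n c_n<\infty$ and $\liminf_n\tau_n/n<\infty$.*

*When 2 fails, there is a counterexample to 1 with the K-property.*

In particular, for ergodic measures in the class of [Ra], bounded errors imply the Bernoulli property up to a period, whatever the gaps. No unbounded nondecreasing errors do, even without gaps.

## 2 Generic sequences and partial couplings

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h$ for the specific entropy of $\mathbb Q$. The total variation distance is $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, so that Pinsker's inequality reads $\|\mu-\nu\|\le\sqrt{D(\mu\|\nu)/2}$. The normalized Hamming distance on $\mathcal A^n$ is $d_n$, and $\bar d_n$ is the corresponding transport distance.

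We use the following classical facts.

- The two one-sided tail $\sigma$-algebras of $X$ coincide. If they are trivial, which is the *K-property*, then $\mathbb Q$ is mixing [RS].
- Bernoulli shifts of equal entropy are isomorphic [Or74].
- The measure $\mathbb Q$ is Bernoulli if it is *very weak Bernoulli*, that is, if $\mathbb E\,\bar d_n(\operatorname{law}(X_1^n\mid X_{-\infty}^0),\mathbb Q_n)\to0$ [Or74].

**In this section, $\mathbb Q$ is mixing.** Consider probability measures $\nu_N\ll\mathbb Q_N$ on $\mathcal A^N$, with $N$ ranging over an infinite subset of $\mathbb N$. Given $n$, we cut a word $Y$ of law $\nu_N$ into $M=\lfloor N/n\rfloor$ consecutive blocks $Y_1,\dots,Y_M$ of length $n$ and a remainder. We call the sequence $(\nu_N)$ *generic* if

- **(G1)** for every $n$, the empirical distribution of $Y_1,\dots,Y_M$ converges to $\mathbb Q_n$ in probability;
- **(G2)** $\liminf_N H(\nu_N)/N\ge h$.

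By subadditivity and concavity of entropy, (G1) alone implies $\limsup_N H(\nu_N)/N\le h$. We call the sequence *tame* if $\sup_N D(\nu_N\|\mathbb Q_N)<\infty$.

Let $\Delta$ be the supremum of $\limsup_N\bar d_N(\nu_N,\nu_N')$ over all pairs of generic sequences with a common index set. Let $\Delta_*$ be the same supremum over pairs of tame sequences. The number $\Delta$ quantifies the failure of D. Ornstein's finite determination. It is also close in spirit to J.-P. Thouvenot's extremality, on which see [Au].

**Lemma 2.1.** *A tame sequence is generic, and for every $n$ it satisfies*
$$\lim_{N\to\infty}\frac1M\sum_{i=1}^M\|\operatorname{law}(Y_i)-\mathbb Q_n\|=0. \tag{2.1}$$

*Proof.* Since $\nu_N(E)\log(1/\mathbb Q_N(E))\le D(\nu_N\|\mathbb Q_N)+\log2$, convergence in $\mathbb Q_N$-probability implies convergence in $\nu_N$-probability. Hence (G1) follows from the ergodic theorem for $T^n$. Likewise, (G2) follows from the Shannon–McMillan theorem and the identity $H(\nu_N)=\mathbb E[-\log\mathbb Q_N(Y)]-D(\nu_N\|\mathbb Q_N)$.

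For (2.1), fix $a\in\mathcal A^n$ and let $s_i$ be the sign of $\nu_N\{Y_i=a\}-\mathbb Q_n(a)$. By mixing, the bounded function $\frac1M\sum_i s_i(\mathbf 1_{Y_i=a}-\mathbb Q_n(a))$ tends to zero in $L^2(\mathbb Q_N)$, whatever the signs. Its $\nu_N$-integral therefore tends to zero. ∎

**Lemma 2.2.** *For every $\eta>0$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mu,\mu'$ are jointly distributed random probability measures on the support of $\mathbb Q_n$, each satisfying*
$$\|\mathbb E\mu-\mathbb Q_n\|\le\delta\qquad\text{and}\qquad\mathbb EH(\mu)\ge n(h-\delta),$$
*then $\mathbb E(\bar d_n(\mu,\mu')-\Delta)_+\le\eta$.*

*Proof.* Otherwise there are counterexamples $(\mu_n,\mu_n')$ with $n\to\infty$ and $\delta\to0$, which we realize on one probability space. For each fixed block length, the $\mu_n$-expected distance between the empirical distribution in (G1) and its target tends to zero in mean. Along a subsequence, $(\mu_n)$ thus satisfies (G1) almost surely.

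It follows that $(H(\mu_n)/n-h)_+\to0$ in mean. Together with the entropy hypothesis, this gives $H(\mu_n)/n\to h$ in $L^1$. Along a further subsequence, $(\mu_n)$ and $(\mu_n')$ are almost surely generic. Dominated convergence now gives a contradiction. ∎

The next lemma says that any partial coupling of blocks can be completed at cost $\Delta$ per remaining block.

**Lemma 2.3.** *For every $\eta>0$, the following holds for all large $n$. Let $(\nu_N)$ and $(\nu_N')$ be generic. For each $N$, let $(Y,Y')$ be a coupling of $\nu_N$ and $\nu'_N$, and let $J\subseteq\{1,\dots,M\}$ be a random set on the same probability space. Then, as $N\to\infty$,*
$$\bar d_N(\nu_N,\nu_N')\le\frac1M\,\mathbb E\sum_{i\in J}d_n(Y_i,Y_i')+\Big(1-\frac{\mathbb E|J|}{M}\Big)\Delta+\eta+o(1).$$

*Proof.* List the elements of $J$ in increasing order, followed by the other indices in increasing order. Let $\mu_i$ be the conditional law of $Y_i$ given $J$ and the blocks of $Y$ listed before $i$. Define $\mu_i'$ in the same way from $Y'$.

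Keep $J$ and the blocks indexed by $J$. Regenerate the other blocks in order, each time using an optimal coupling of $\mu_i$ and $\mu_i'$. Finally, draw the two remainders from their conditional laws. This does not change the law of $(J,Y)$ or that of $(J,Y')$.

If $i$ is chosen uniformly, then $\mu_i$ is a random measure whose mean tends to $\mathbb Q_n$ by (G1). By (G2), its mean entropy is
$$\frac1MH(Y_1,\dots,Y_M\mid J)\ge nh-\log2-o(1).$$
The same holds for $\mu_i'$. If $n$ is large, Lemma 2.2 therefore gives $\frac1M\sum_i\mathbb E(\bar d_n(\mu_i,\mu_i')-\Delta)_+\le\eta$ for large $N$. The claim follows by adding up the costs. ∎

## 3 Main result

N. Friedman and D. Ornstein [FO] proved that weak Bernoulli processes are Bernoulli. R.C. Bradley [Br80] showed that a mixing process is weak Bernoulli as soon as the information between its whole past and its whole future, across one fixed gap, is finite; see also [Br05, §4]. This covers bounded errors with *bounded* gaps, and it is the closest earlier result that we know of. With zero errors and sublinear gaps, the very weak Bernoulli property is immediate.

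Linear gaps are a different matter, even with zero errors. They only exhibit the process as an interleaving of finitely many i.i.d. sequences of blocks, and M. Smorodinsky and J.-P. Thouvenot [ST] showed that systems spanned by Bernoulli factors need not be Bernoulli.

**Theorem 3.1.** *Let $\mathbb Q$ be an ergodic measure on $\mathcal A^{\mathbb N}$, with $\mathcal A$ finite. Suppose that, for some $\kappa\in\mathbb N$,*
$$\liminf_{n\to\infty}I\big(X_1^n\,;\,X_{\kappa n+1}^\infty\big)<\infty. \tag{3.1}$$
*Then $X$ is isomorphic to the product of a (possibly trivial) Bernoulli shift and a rotation on finitely many points. In particular, if $\mathbb Q$ is totally ergodic, then it is Bernoulli.*

If $\mathbb Q$ is $(c,\tau)$-upper decoupled at length $n$, then $I(X_1^n;X_{n+\tau+1}^\infty)\le c$. So the theorem contains the implication 2 ⇒ 1 of the Corollary.

The proof consists in showing that $\Delta\le\Delta_*\le(1-\epsilon)\Delta$ for some $\epsilon>0$. The random ordering in Step 4 is borrowed from the pinning lemma of A. Montanari [Mo] and of P. Raghavendra and N. Tan [RT].

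*Proof.* Fix $c<\infty$ and an infinite set $\mathcal N$ of lengths $n$ at which the information in (3.1) is at most $c$.

**Step 1.** We first reduce to the case where $\mathbb Q$ is mixing. If $\xi$ is a finite partition measurable with respect to the tail $\sigma$-algebra, then $H(\xi)=\lim_nI(X_1^n;\xi)\le c$. So the tail $\sigma$-algebra has an atom $E$. By ergodicity, it is generated by a partition $\xi$ into $p<\infty$ atoms that $T$ permutes cyclically.

Conditionally on $E$, the process of consecutive blocks of length $p$ is stationary with trivial tail, hence mixing. It satisfies (3.1) with $2\kappa$ in place of $\kappa$. Indeed, $\xi$ is a function of $X_{\kappa n+1}^\infty$, so $I(X_1^n;X_{\kappa n+1}^\infty\mid\xi)\le c$ for $n\in\mathcal N$.

Granting the mixing case, $T^p|_E$ is Bernoulli, and is thus isomorphic to $S^p$ for some Bernoulli shift $S$. Both $T$ and the product of $S$ with the rotation on $p$ points are then towers of constant height $p$ over $S^p$, so they are isomorphic. From now on, $\mathbb Q$ is mixing.

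**Step 2.** Let $n\in\mathcal N$ and let $(\nu_N)$ be generic. Set $L=\lfloor M/\kappa\rfloor$ and consider the *spaced blocks* $W_l=Y_{\kappa l}$ for $1\le l\le L$. We claim that $W=(W_1,\dots,W_L)$ satisfies
$$\limsup_{N\to\infty}\frac1LD\big(\operatorname{law}(W)\,\big\|\,\mathbb Q_n^{\otimes L}\big)\le c. \tag{3.2}$$

By (G1) at length $\kappa n$, we have $\frac1L\sum_l\mathbb E[-\log\mathbb Q_n(W_l)]\to H(\mathbb Q_n)$. It therefore suffices to show that $\liminf_N H(W)/L\ge H(\mathbb Q_n)-c$.

Under $\mathbb Q$, each spaced block has entropy at least $H(\mathbb Q_n)-c$ given all later ones. So $R$ successive spaced blocks have joint entropy at least $R(H(\mathbb Q_n)-c)$ under $\mathbb Q$.

Now cut $Y$ into pieces of length $R\kappa n$. Up to a term bounded in $N$, the entropy $H(Y\mid W)$ is at most the sum of the entropies of the pieces given their own spaced blocks. Conditional entropy is concave and continuous in the joint law, so (G1) gives
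$$\limsup_{N\to\infty}\frac{H(Y\mid W)}L\le\frac{H(\mathbb Q_{R\kappa n})}R-H(\mathbb Q_n)+c .$$
The first term on the right tends to $\kappa nh$ as $R\to\infty$, while $\liminf_N H(Y)/L\ge\kappa nh$ by (G2). Since $H(W)=H(Y)-H(Y\mid W)$, this proves (3.2).

**Step 3.** We prove that $\Delta\le\Delta_*$. Fix $\eta>0$. By the definition of $\Delta_*$, if $n$ is large, any two measures with relative entropy at most $(c+1)/\eta$ with respect to $\mathbb Q_n$ are within $\bar d_n$-distance $\Delta_*+\eta$ of each other. Take such an $n\in\mathcal N$, large enough for Lemma 2.3.

Given two generic sequences, couple $W_l$ and $W_l'$ successively, using optimal couplings of their conditional laws given their respective predecessors. By (3.2) and the chain rule, these conditional laws have average relative entropy at most $c+1$ for large $N$. Markov's inequality gives
$$\frac1L\sum_l\mathbb E\,d_n(W_l,W_l')\le\Delta_*+3\eta .$$
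Extend this to a coupling of $Y$ and $Y'$, and apply Lemma 2.3 with $J$ the set of indices of the spaced blocks. Taking the supremum over pairs of generic sequences, we get
$$\Delta\le\tfrac1\kappa(\Delta_*+3\eta)+\big(1-\tfrac1\kappa\big)\Delta+\eta .$$
The claim follows as $\eta\to0$.

**Step 4.** We find $\gamma>0$, depending only on $c$, with the following property. For every $n\in\mathcal N$, every pair of tame sequences and all large $N$, there is a coupling with
$$\mathbb E\,\#\{l:W_l=W_l'\}\ge\gamma L. \tag{3.3}$$
Set $b=2c+1$, $\Lambda=e^{8(b+1)}$ and $R=\lceil64b\Lambda^2\rceil$.

Let $\pi$ be an independent uniform permutation of $\{1,\dots,L\}$. For $0\le j\le l<L$, let $\mu_{j,l}$ be the conditional law of $W_{\pi(l+1)}$ given $\pi$ and $W_{\pi(1)},\dots,W_{\pi(j)}$. By symmetry, $e_j:=\mathbb ED(\mu_{j,l}\|\mathbb Q_n)$ does not depend on $l\ge j$. Since $\mu_{j,l}$ is a conditional expectation of $\mu_{l,l}$,
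$$e_l-e_j=\mathbb ED(\mu_{l,l}\|\mu_{j,l})\ge0. \tag{3.4}$$
The sum of the $e_l$ is the relative entropy in (3.2). Hence, for large $N$, we have $0\le e_j\le b$ for all $j\le L/2$. The same holds for the primed quantities.

With $m=\lfloor L/(2R)\rfloor$, the pigeonhole principle gives $j\in\{0,m,\dots,(R-1)m\}$ such that
$$(e_{j+m}-e_j)+(e'_{j+m}-e'_j)\le 2b/R .$$
Use the same $\pi$ for both words. Given $\pi$, draw the first $j$ blocks of one word independently of those of the other. For $j\le l<j+m$, draw the next pair of blocks from a maximal coupling of $\mu_{l,l}$ and $\mu'_{l,l}$. Complete each word according to its conditional law.

Fix $l$ with $j\le l<j+m$, and let $f,f'$ be the densities of $\mu_{j,l},\mu'_{j,l}$ with respect to $\mathbb Q_n$. By (3.4) and Pinsker's inequality, the two blocks drawn at this stage agree with probability at least
$$\mathbb E\int\min(f,f')\,d\mathbb Q_n-2\sqrt{b/R}. \tag{3.5}$$

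Put $g=f\mathbf 1_{f\le\Lambda}$ and $\bar g=\mathbb E[g\mid\pi]$, and similarly with primes. Since $\mathbb E\int f\log_+f\,d\mathbb Q_n\le b+1$, we have $\mathbb E\int(f-g)\,d\mathbb Q_n\le\frac18$. Moreover, $\mathbb E[f\mid\pi]$ is the density of the law of a uniformly chosen spaced block, so it tends to $1$ in mean by (2.1). Thus $\mathbb E\int(1-\bar g)_+\,d\mathbb Q_n\le\frac14$ for large $N$, and likewise for $\bar g'$.

Given $\pi$, the functions $g$ and $g'$ are independent. Using $\min(f,f')\ge gg'/\Lambda$ and $\bar g\bar g'\ge1-(1-\bar g)_+-(1-\bar g')_+$, we obtain
$$\mathbb E\int\min(f,f')\,d\mathbb Q_n\ge\frac1\Lambda\,\mathbb E\int\bar g\bar g'\,d\mathbb Q_n\ge\frac1{2\Lambda}.$$
By the choice of $R$, the quantity (3.5) is at least $1/(4\Lambda)$. Summing over the $m$ values of $l$ proves (3.3) with $\gamma=1/(9R\Lambda)$.

**Step 5.** Apply Lemma 2.3 to the coupling of Step 4, with $n\in\mathcal N$ large and $J$ the set of indices of the spaced blocks that agree. As $\gamma$ does not depend on $n$, this gives
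$$\Delta_*\le(1-\gamma/\kappa)\,\Delta .$$
Together with Step 3, it forces $\Delta=0$.

Finally, the random measure $\operatorname{law}(X_1^n\mid X_{-\infty}^0)$ has mean $\mathbb Q_n$ and mean entropy $nh$. By Lemma 2.2, its expected $\bar d_n$-distance to $\mathbb Q_n$ tends to zero. Hence $\mathbb Q$ is very weak Bernoulli. ∎

**Remark 3.2.** Linear gaps are what exponential decay of correlations provides. Suppose that, for some $C,\theta<\infty$ and $\lambda<1$,
$$|\mathbb Q([a]\cap T^{-k}E)-\mathbb Q_n(a)\mathbb Q(E)|\le C\theta^n\lambda^k$$
for all $a\in\mathcal A^n$, all $k\ge n$ and all Borel sets $E$. This holds if correlations between Hölder and bounded observables decay exponentially.

For large $\kappa$, the law of $(X_1^n,X_{\kappa n+1}^\infty)$ is then exponentially close to the product of its marginals. By Fano's inequality, the information in (3.1) tends to zero, so $\mathbb Q$ is Bernoulli. No Gibbs property is needed. For earlier results of this kind, see [Br05, §2.7] on strongly mixing processes and [DKR] on smooth systems.

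## 4 Sharpness

The first K-process that is not Bernoulli is due to D. Ornstein [Or73], and S. Kalikow [Ka] gave a natural one. We need examples with prescribed decoupling. Both of ours are built from an infinite hierarchy of processes, each of which drives the one below it. A disagreement at a high level is inherited by the lowest level, which the next lemma rules out for Bernoulli processes. The lemma is a variant of the standard extremality argument.

**Lemma 4.1.** *Let $Z=(Z^k)_{k\ge0}$ be jointly stationary finite-valued processes whose specific entropies $h(Z^k)$ tend to zero. Suppose that, for all large $k$, every stationary coupling $(Z,Z')$ of two copies of the family in which $Z^k$ and $Z'^k$ are independent satisfies $\mathbb P\{Z^0_0=Z'^0_0\}\le\frac12$. Then $Z^0$ is not Bernoulli.*

*Proof.* Suppose that $Z^0$ is isomorphic to a finite-valued i.i.d. process $B$, which we view as a function of $Z^0$. Then
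$$H(B_0\mid B_{-\infty}^{-1},Z^k)\ge H(B_0)-h(Z^k).$$
By Pinsker's inequality, the conditional law of $B_0$ is at expected total variation distance at most $\sqrt{h(Z^k)/2}$ from its unconditional law.

Take two independent copies of $(Z^k,B_{-\infty}^{-1})$. Generate $B_t,B_t'$ for $t\ge0$ by successive maximal couplings of their conditional laws. A limit point of the Cesàro averages of the shifts is a stationary coupling in which $Z^k,Z'^k$ are independent and $\mathbb P\{B_0\ne B_0'\}\le\sqrt{2h(Z^k)}$.

Extend it to the whole family by conditional independence. Since $Z_0^0$ can be approximated in probability by functions of finitely many $B_t$, we get $\mathbb P\{Z^0_0\ne Z'^0_0\}\to0$ as $k\to\infty$. This is a contradiction. ∎

In both constructions it is convenient to compare a block with its *past*. The measure $\mathbb Q$ will be the law of the time reversal of $Z^0$. Time reversal preserves the K-property and the Bernoulli property.

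**Theorem 4.2.** *If $c_n\to\infty$, there is a measure on a finite alphabet that has the K-property, is not Bernoulli, and is $(c_n,0)$-upper decoupled at all large lengths $n$.*

Making words incompatible by giving them very different time scales is an idea of J. Feldman [Fe].

*Proof.* Set $r_k=2^{k+5}$, $A_k=\{1,\dots,r_k\}$ and $\epsilon_k=1/(4r_kr_{k+1}^2)$ for $k\ge0$. Choose $n_1<n_2<\cdots$ such that $c_n\ge\log(3r_0\cdots r_k)$ for $n\ge n_k$.

**Step 1.** We define a Markov chain $Z_t=(Z_t^k)_{k\ge0}$ on $\prod_kA_k$. At time $t$, independently for each $k$, the $k$-th coordinate is resampled uniformly with probability $p_k(Z^{k+1}_{t-1})\in(0,1)$ and is otherwise left unchanged. The levels above $k$ evolve autonomously, and given their trajectory, the uniform law at level $k$ is preserved. So the product of the uniform laws is invariant, and we take the corresponding stationary chain. Write $\bar p_k$ and $\underline p_k$ for the maximum and minimum of $p_k$.

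We choose the numbers $p_k(z)$ in lexicographic order of $(k,z)$, subject to two rules.

- After choosing $p_k(z)$, pick $L_k(z)$ as follows. For the chain on $A_k$ resampled with constant probability $p_k(z)$, from any starting point, the probability that some letter has frequency above $2/r_k$ during the times $1,\dots,L_k(z)$ is at most $\epsilon_k$. Every later rate must be at most $\epsilon_k/L_k(z)$.
- With $\beta=\underline p_0/r_0$, we require $\bar p_k\le\beta^{n_{k+1}}/(2n_{k+1})$ for $k\ge1$.

The first rule gives $\bar p_k\le r_k^{-2}$ for $k\ge1$. Hence $h(Z^k)\le H(Z_1^k\mid Z^k_0)\to0$.

**Step 2.** We check decoupling and the K-property. Let $\nu_\zeta$ be the law of $(Z^0_1,\dots,Z^0_n)$ given $Z_0=\zeta$. For $k\ge1$, let $\tilde\nu_\zeta$ be the same law when level $k$ is frozen. It depends only on $(\zeta^0,\dots,\zeta^k)$, and
$$\|\nu_\zeta-\tilde\nu_\zeta\|\le n\bar p_k,\qquad\tilde\nu_\zeta(a)\ge\beta^n\quad\text{for all }a\in A_0^n. \tag{4.1}$$
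If $n_k\le n<n_{k+1}$, it follows that $\nu_\zeta(a)/\tilde\nu_\zeta(a)\in[\frac12,\frac32]$. Since $(Z_0^0,\dots,Z_0^k)$ is uniform, for every $\zeta$ we get
$$\mathbb P\{(Z^0_1,\dots,Z^0_n)=a\}\ge\frac{\tilde\nu_\zeta(a)}{2r_0\cdots r_k}\ge e^{-c_n}\nu_\zeta(a).$$
By the Markov property, this is the required decoupling.

Next, condition on $Z_{-s}$. Given also the trajectory of the levels above $j$, the variable $Z_0^j$ is within $(1-\underline p_j)^s$ of uniform. So $(Z_0^0,\dots,Z_0^k)$ becomes uniform as $s\to\infty$, uniformly in $Z_{-s}$. Letting $k\to\infty$ in (4.1), we see that every block of $Z^0$ is asymptotically independent of the remote past. The tail is therefore trivial.

**Step 3.** Let $(Z,Z')$ be any stationary coupling of two copies. Fix $z<z'$ in $A_{k+1}$ and put $L=L_k(z)$. Each of the following events on the time interval $[0,L]$ has probability at most $\epsilon_k$:

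- $Z^{k+1}$ is not constant;
- $Z'^{k+1}$ is not constant;
- $Z'^{k+1}\equiv z'$ and $Z'^k$ is not constant;
- $Z^{k+1}\equiv z$ and some letter has frequency above $2/r_k$ in $Z^k_1,\dots,Z^k_L$.

Averaging over the times $1,\dots,L$ and using stationarity, we find
$$\mathbb P\{Z_0^k=Z_0'^k,\ Z_0^{k+1}=z,\ Z_0'^{k+1}=z'\}\le\frac2{r_k}\,\mathbb P\{Z_0^{k+1}=z,\ Z_0'^{k+1}=z'\}+4\epsilon_k .$$
The case $z>z'$ is symmetric. Summing over $z\ne z'$ gives
$$\mathbb P\{Z_0^k=Z_0'^k\}\le\mathbb P\{Z_0^{k+1}=Z_0'^{k+1}\}+3/r_k .$$
If the two copies of level $k$ are independent, we conclude that $\mathbb P\{Z_0^0=Z_0'^0\}\le1/r_k+\sum_j3/r_j\le\frac14$. Lemma 4.1 applies. ∎

To remove the error altogether, we must hide each level from short windows exactly.

**Theorem 4.3.** *If $\tau_n/n\to\infty$, there is a measure on a finite alphabet that is not Bernoulli and under which $X_1^n$ is independent of $X_{n+\tau_n+1}^\infty$ for all large $n$. It has the K-property and is $(0,\tau_n)$-upper decoupled at all large lengths $n$.*

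We hide information behind linear combinations of random keys, a device familiar from secret sharing and used in ergodic theory by D. Ornstein and B. Weiss [OW]. We also need a theorem of A.E. Holroyd and T.M. Liggett [HL, Theorem 1]: there is a stationary random colouring of $\mathbb Z$ with colours $1,2,3,4$ in which neighbours get different colours and the restrictions to $(-\infty,-1]$ and $[1,\infty)$ are independent.

*Proof.* **Step 1.** For every power of two $\ell$, there is a stationary random set $\Pi\subseteq\mathbb Z$, with spacings in $[\ell,2\ell)$, whose restrictions to $(-\infty,0]$ and $[30\ell,\infty)$ are independent.

For $\ell=1$, take $\Pi=\mathbb Z$. Given $\Pi$ for $\ell$, colour its points in order by an independent Holroyd–Liggett colouring. The coloured set has the same independence property, since $\Pi$ always meets $(0,30\ell)$.

Keep the local maxima of the colouring. They are between two and six points apart, so their spacings lie in $[2\ell,12\ell)$. Cut each spacing, from the left, into pieces of length $2\ell$ and a last piece of length in $[2\ell,4\ell)$. Whether a site belongs to the resulting set depends only on the coloured points within distance $14\ell$. Since $30\ell+28\ell\le60\ell$, this set works for $2\ell$.

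**Step 2.** Let $\mathbb F$ be a field with $q$ elements and let $r\in\mathbb N$. There are $a_0,a_1,\ldots\in\mathbb F^r$ such that, for every $m\in\mathbb N$, the linear map
$$(u_j)_{0\le j<(r+2)m}\longmapsto\Big(\sum_ju_j\,a_{i+j}\Big)_{0\le i<m} \tag{4.2}$$
from $\mathbb F^{(r+2)m}$ to $(\mathbb F^r)^m$ is onto.

Choose the $a_j$ independently and uniformly. Surjectivity fails exactly when some nonzero $(\lambda_i)\in(\mathbb F^r)^m$ satisfies $\sum_i\lambda_i\cdot a_{i+j}=0$ for all $j<(r+2)m$. For fixed $\lambda$, these sums are independent and uniform, because each involves a vector absent from the previous ones. The probability of a failure is thus at most $\sum_mq^{-2m}<1$.

**Step 3.** We now define the process. Set $r_k=2^{k+10}$. For powers of two $1=\ell_0<\ell_1<\cdots$, write
$$q_k=2\ell_k,\qquad M_k=\ell_{k+1}/\ell_k,\qquad n_k=\ell_k/r_k .$$
Choose $\ell_{k+1}$ after $\ell_k$, so large that
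$$M_k\ge20r_k,\qquad q_{k+1}^{8(r_{k+1}+1)}\le q_k^{M_k},\qquad\tau_n\ge11r_{k+1}^2\,n\ \text{ for all }n\ge n_{k+1}. \tag{4.3}$$
Let $\mathbb F_k$ be the field with $q_k$ elements, let $A_k=\mathbb F_k^{r_k}$, and let $(a_j^k)_{j\ge0}$ be given by Step 2. In Step 5 we will specify deterministic tables
$$S_k:A_{k+1}\times\{0,\dots,2\ell_{k+1}-1\}\to A_k .$$

Take independent sets $\Pi_k$ as in Step 1 with $\ell=\ell_k$. Give each $s\in\Pi_k$ an independent uniform key $u_s^k\in\mathbb F_k$. For $s\in\Pi_k$, let $s=s_0>s_1>\cdots$ be the points of $\Pi_k$ up to $s$, and let $\hat s$ be the last point of $\Pi_{k+1}$ not exceeding $s$. We want $Z^k$ to be blank off $\Pi_k$, and to carry on $\Pi_k$ the labels
$$Z^k_s=S_k\big(Z^{k+1}_{\hat s},\,s-\hat s\big)+\sum_{j=0}^{M_k-1}u^k_{s_j}\,a_j^k. \tag{4.4}$$

To construct such a family, set all labels to zero from some level upwards and solve (4.4) downwards. Then take a weak limit point of the joint laws as that level tends to infinity. The limit is stationary and satisfies (4.4) at all levels, and $Z^{k+1}$ is independent of $(\Pi_j,u^j)_{j\le k}$.

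A site belongs to $\Pi_k$ with probability at most $1/\ell_k$, and (4.3) gives $\ell_k\ge r_k^2$ for $k\ge2$. Hence $h(Z^k)\le H(Z^k_0)\to0$.

**Step 4.** Let $k\ge1$ and $n_k\le n<n_{k+1}$, and put $g=11r_k^2n\le\tau_n$. We claim that $(Z^0_t)_{0\le t<n}$ is independent of $(Z^0_t)_{t\le-g}$, whatever the tables.

The label at $s$ in level $j$ is determined by $(\Pi_j,u^j)$ and $Z^{j+1}$ on $(s-2\ell_{j+1},s]$. This has two consequences.

- The block is a function of $Z^k$ and $(\Pi_j,u^j)_{j<k}$ on the interval $V=[-4\ell_k,n)$.
- The past is a function of $Z^{k+1}$ and of $(\Pi_j,u^j)_{j\le k}$ on $(-\infty,-g]$. Call these the *old data*.

Since $\ell_k\le r_kn$, we have
$$g\ge34\ell_k+2(r_k+2)(n+5\ell_k). \tag{4.5}$$
By Step 1, the old data are therefore independent of the restrictions to $V$ of $\Pi_k$ and $(\Pi_j,u^j)_{j<k}$, taken jointly.

The set $\Pi_k\cap V$ has $m\le n/\ell_k+5$ points, and $(r_k+3)m\le M_k$ by (4.3). Let $s$ be its first point, and consider the keys at the points $s_j$ with $j<(r_k+2)m$. By (4.5), these points lie to the right of $-g$. The keys enter the $m$ labels in $V$ exactly through the surjection (4.2).

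Hence these labels are independent and uniform, conditionally on $Z^{k+1}$, on $(\Pi_j)_{j\le k}$ and on all other keys of levels at most $k$. This proves the claim. It also shows that the tail of $Z^0$ is trivial.

**Step 5.** The table $S_k$ can be chosen with the following property. Suppose that two configurations satisfy (4.4) at level $k$, and that $v\in\Pi_{k+1}$ has $Z'^{k+1}_v\ne Z_v^{k+1}$. Then fewer than $40M_k/r_k$ points $s\in\Pi_k$ satisfy both $\hat s=v$ and $Z'^k_s=Z^k_s$.

Choose the entries of $S_k$ independently and uniformly, and translate so that $v=0$. Only the restrictions of $(\Pi_k,u^k,Z^{k+1})$ and of its primed counterpart to $(-2\ell_{k+1},2\ell_{k+1})$ matter. We describe each point by its distance to the previous one, or to the left endpoint, and by its key or label. This gives the following counts.

- The two sets with their keys have at most $4M_k$ points each, giving at most $q_k^{16M_k}$ possibilities.
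- The two processes of level $k+1$ have at most four points each, giving at most $q_{k+1}^{8(r_{k+1}+1)}\le q_k^{M_k}$ possibilities.
- There are at most $2^{2M_k}\le q_k^{2M_k}$ choices for a set of points $s\in\Pi_k\cap\Pi_k'$ with $\hat s=0$.

Fix one of these at most $q_k^{19M_k}$ choices, with $b\ge40M_k/r_k$ points $s$. Each equation $Z_s^k=Z_s'^k$ prescribes the difference between the values of $S_k$ at
$$(Z_0^{k+1},s)\qquad\text{and}\qquad(Z'^{k+1}_{\hat s'},\,s-\hat s'),$$
where $\hat s'$ is the last point of $\Pi'_{k+1}$ not exceeding $s$. These two arguments differ, because $Z_0'^{k+1}\ne Z_0^{k+1}$.

The equations thus define a graph without loops and with at least $b$ non-isolated vertices. It contains a forest with at least $b/2$ edges. Differences along the edges of a forest are independent and uniform, so all the equations hold with probability at most $|A_k|^{-b/2}\le q_k^{-20M_k}$. A union bound gives the required table.

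**Step 6.** Let $(Z,Z')$ be a stationary coupling of two copies. A *$k$-cell* is an interval $[s,s^+)$ between consecutive points of $\Pi_k$. We call it *shared* if $Z'^k_s=Z^k_s$. Let $\theta_k$ be the probability that the origin lies in a shared $k$-cell, so that $\theta_0=\mathbb P\{Z^0_0=Z'^0_0\}$.

By Step 5, an unshared $(k+1)$-cell meets at most $40M_k/r_k+1$ shared $k$-cells. These cover at most a fraction
$$\frac{2\ell_k(40M_k/r_k+1)}{\ell_{k+1}}\le\frac{81}{r_k}$$
of its sites. By stationarity, $\theta_k\le\theta_{k+1}+81/r_k$.

If $Z^k$ and $Z'^k$ are independent, then $\theta_k\le1/\ell_k$. For $k\ge1$, this gives $\theta_0\le1/\ell_k+\sum_j81/r_j\le\frac12$. By Lemma 4.1, $Z^0$ is not Bernoulli. ∎

If statement 2 of the Corollary fails, then either $c_n\to\infty$ or $\tau_n/n\to\infty$. Theorem 4.2 or Theorem 4.3 then contradicts statement 1, which completes the proof of the Corollary.

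**Remark 4.4.** The last remark of [Ra] draws attention to the effect of exchanging the roles of $n$ and $m$. For the present question there is none. By time reversal, the Corollary also holds when the error and the gap are indexed by the length of the second block.

Monotonicity of $(c_n)$ was used only to reduce to the two cases above. Without it, Theorem 3.1 shows that $\liminf_n(c_n+\tau_n/n)<\infty$ is sufficient for statement 1, but we do not know whether it is necessary.
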